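\documentclass[letterpaper,12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{fact}[theorem]{Fact}
\theoremstyle{definition}
\newtheorem{model}[theorem]{Model}
\newtheorem{question}[theorem]{Question}
\newtheorem{assumption}[theorem]{Assumption}

\newcommand{\R}{\mathbb R}
\newcommand{\cP}{\mathcal P}
\newcommand{\cQ}{\mathcal Q}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\iprod}[1]{\langle#1\rangle}
\newcommand{\est}{\hat{\bm x}}
\newcommand{\nspca}{\mathrm{NegSPCA}}

\title{A One-Call Reduction for Improper Learning\\ in Sparse Linear Regression}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of the computational-statistical gap for improper sparse linear regression due to Buhai, Ding, and Tiegel. Assuming that sparse PCA with a negative spike is hard, their theorem says that an efficient learner for $k$-sparse regression in dimension $d$ needs roughly $\min(d,k^2)$ samples. This holds even if the design is Gaussian, the noise variance is known, the output may be dense, and the error is measured only on the observed samples.

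Their proof composes two reductions through an auxiliary paired testing problem. Ours calls the learner once: we add Gaussian noise to one column of the PCA data to train it, and subtract the same noise to test it. The analysis consists of completing a square, one triangle inequality, and one orthogonal projection. A variant rules out every constant prediction error below the noise variance, which is the largest possible range up to the endpoint.
\end{abstract}

\section{Introduction}

We revisit the hardness of sparse linear regression with a correlated random design. The learner sees noisy linear measurements of a sparse vector and has to remove most of the noise from them. It may be \emph{improper}, meaning that its own output need not be sparse.

\begin{model}[Sparse linear regression with Gaussian design]\label{model:slr}
An instance is specified by a covariance matrix $\Sigma\in\R^{d\times d}$ and a vector $x^*\in\R^d$ with at most $k$ non-zero entries, both hidden. The learner receives $\bm A\in\R^{n\times d}$, with i.i.d.\ rows from $N(0,\Sigma)$, and
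\[
\bm y=\bm Ax^*+\bm w\,,
\]
where $\bm w\sim N(0,\Id_n)$ is independent of $\bm A$. Its output $\est\in\R^d$ has \emph{prediction error} $\frac1n\norm{\bm A\est-\bm Ax^*}^2$. A learner's guarantees are required to hold for all $\Sigma$ and $x^*$.
\end{model}

Note that the noise variance is known and equal to $1$. Nothing is asked of the learner at any other noise level.

Exhaustive search over supports reaches prediction error $0.01$ with $O(k\log d)$ samples. Buhai, Ding, and Tiegel~\cite{BDT} gave evidence that efficient learners need roughly $\min(d,k^2)$ samples, by a reduction from the following problem.

\begin{model}[Sparse spiked Wishart model]\label{model:pca}
Let $k\leq d$ and $\theta\in(0,1)$. The input to $\nspca_\theta$ is a matrix $\bm Z\in\R^{n\times(d+1)}$, and the task is to tell which of two procedures generated it.
\begin{itemize}
\item \textbf{Planted distribution $\cP$}: Draw $\bm s$ uniformly among the vectors in $\{0,\pm1\}^d$ with exactly $k$ non-zero entries, and let $\bm x=(-1,\bm s)/\sqrt{k+1}$. Given the spike $\bm x$, the rows are i.i.d.\ from $N(0,\Id_{d+1}-\theta\bm x\bm x^\top)$.
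\item \textbf{Null distribution $\cQ$}: The rows are i.i.d.\ from $N(0,\Id_{d+1})$.
\end{itemize}
\end{model}

\begin{assumption}[{\cite[Assumption 1.4]{BDT}}]\label{ass:hard}
Fix $\delta\in(0,0.1]$, and let $k\leq d$ and $n=o(\min(d,k^{2-\delta}))$. For every $\theta\in(0,1)$, possibly depending on $k$, solving $\nspca_\theta$ with probability $1-o(1)$ takes time $d^{k^{\Omega(1)}}$.
\end{assumption}

\paragraph{The known proof and our approach.}
The natural reduction regresses the first column of $\bm Z$ on the others. The resulting noise variance differs under $\cP$ and $\cQ$, so a learner for Model~\ref{model:slr} can be trusted under only one of them. To get around this, \cite{BDT} introduce the symmetric problem of telling $\cP\times\cQ$ from $\cQ\times\cP$, and reduce it to regression in twice the dimension. A second reduction returns to $\nspca_\theta$. It compares the input with many fresh null instances, in both orders, and is analyzed by an exchangeability argument. We know of no other proof for this setting, and we ask:

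\begin{question}
Can a single run of a learner for Model~\ref{model:slr} solve $\nspca_\theta$ directly?
\end{question}

It can. We score the learner against a vector that, under $\cQ$, is independent of everything it has seen. No algorithm predicts such a vector, so the learner's guarantee is needed only under $\cP$.

\paragraph{Results.}
This gives a new proof of the main theorem of \cite{BDT}.

\begin{theorem}[{Main result, \cite[Theorem 1.5]{BDT}}]\label{thm:main}
Fix $\delta\in(0,0.1]$, and let $k\leq d$ and $n=o(\min(d,k^{2-\delta}))$. Under Assumption~\ref{ass:hard}, no learner for Model~\ref{model:slr}, proper or improper, with $n$ samples and running time $d^{k^{o(1)}}$ has prediction error at most $0.01$ with probability $1-o(1)$.
\end{theorem}

The whole proof is in Section~\ref{sec:reduction}, and the only result it cites is the concentration of a $\chi^2$ variable. It uses the same spike strength $\theta=\frac{k+1}{k+2}$ as \cite{BDT}. If the learner fails with probability $\eta$, our test errs with probability at most $\eta+e^{-\Omega(n)}$ after one call. The test in \cite[Theorem 3.1]{BDT} has error bound $\sqrt{2\eta}+e^{-\Omega(n)}$ after $\Theta(1/\sqrt\eta)$ calls.

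Section~\ref{sec:sharp} is not needed for Theorem~\ref{thm:main}. It shows that $0.01$ can be replaced by any constant below $1$. For the low-degree and statistical query evidence supporting Assumption~\ref{ass:hard}, which is separate from the theorem, we refer to \cite{BDT}.

\subsection{Relation to known reductions and other hardness results}

Solving sparse PCA by regressing one coordinate on the rest is an idea of Bresler, Park, and Persu~\cite{BPP}, who also computed the conditional distribution that we rederive below. Negative spikes were brought in by \cite{BDT} and, independently, by Kelner, Koehler, Meka, and Rohatgi~\cite{KKMR}. The latter prove a similar gap for the error on \emph{fresh} samples. This does not give Theorem~\ref{thm:main}, since a dense vector can predict well on the observed rows and badly on fresh ones. The hardness results of \cite{ZWJ,FKT,GVV} concern learners with sparse outputs.

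\paragraph{Splitting and validation.}
Adding and subtracting Gaussian noise to obtain two independent copies is a well-known device. It appears in a sparse PCA algorithm of Cai, Ma, and Wu~\cite{CMW}, as Gaussian cloning in average-case reductions~\cite{BBH}, and as data fission~\cite{LDWR}. Tian~\cite{Tian} and Oliveira, Lei, and Tibshirani~\cite{OLT} train on one copy and test on the other to estimate prediction error. Ding, Hua, Slot, and Steurer~\cite{DHSS} use cross-validation to turn estimators for block models into tests; see also Li~\cite{Li}. Our training response, the first column plus independent noise, already occurs inside the paired construction of \cite{BDT}. Our contribution is to observe that validating against the first column \emph{minus} that noise makes both the paired problem and the second reduction unnecessary.

\section{Technical overview}

\paragraph{Notation.}
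Random variables are in boldface, $\norm{\cdot}$ is the Euclidean norm, and $\chi^2_m$ is the squared norm of a standard Gaussian vector in $\R^m$. As in \cite{BDT}, asymptotics refer to $n\to\infty$, and algorithms can compute with real numbers and sample Gaussians.

\paragraph{Two responses from one column.}
Let $\bm z$ be the first column of $\bm Z$ and $\bm A$ the rest. Under $\cP$, the vector $\bm z$ is a sparse combination of the columns of $\bm A$ plus noise of variance $\frac12$. Under $\cQ$ it is pure noise of variance $1$. We cannot detect the difference by checking how well the learner fits its input, because for $n\leq d$ a dense vector can fit any response exactly.

Instead, we draw $\bm g\sim N(0,\Id_n)$, train on $\bm z+\bm g$, and validate on $\bm z-\bm g$. Under $\cP$, the two vectors carry the same signal, each with noise of variance $\frac32$. A good learner therefore predicts the second with mean squared error not far above $\frac32$. Under $\cQ$, the two vectors are independent with variance $2$, so every prediction has mean squared error at least about $2$. A threshold between these values separates the hypotheses.

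\section{Sparse linear regression reduction}\label{sec:reduction}

Theorem~\ref{thm:main} follows from this quantitative statement.

\begin{theorem}\label{thm:reduction}
Let $k\leq d$ and $\theta=\frac{k+1}{k+2}$. Suppose that a learner for Model~\ref{model:slr} with parameters $n,d,k$ runs in time $T$ and has prediction error at most $0.01$ with probability at least $1-\eta$. Then there is a test for $\nspca_\theta$ with the same $n,d,k$ that runs in time $O(T+nd)$ and errs with probability at most $\eta+e^{-\Omega(n)}$ under $\cP$ and at most $e^{-\Omega(n)}$ under $\cQ$.
\end{theorem}

\paragraph{The reduction.}
Split $\bm Z$ into its first column $\bm z\in\R^n$ and the remaining columns $\bm A\in\R^{n\times d}$.
\begin{enumerate}
\item Draw an independent $\bm g\sim N(0,\Id_n)$ and set
\[
\bm y=\sqrt{2/3}\,(\bm z+\bm g)\,,\qquad \bm y'=\sqrt{2/3}\,(\bm z-\bm g)\,.
\]
\item Run the learner on $(\bm A,\bm y)$ to get $\est$. If it has not returned a vector within time $T$, put $\est=0$.
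\item Output $\cP$ if $\norm{\bm y'-\bm A\est}\leq\frac98\sqrt n$, and $\cQ$ otherwise.
\end{enumerate}

\begin{proof}[Proof of Theorem~\ref{thm:reduction}]
\emph{The planted case.} Condition on $\bm s=s$ and let $v=(-1,s)$. A row $(t,a)\in\R\times\R^d$ of $\bm Z$ has covariance $\Id-vv^\top/(k+2)$. Since $\norm v^2=k+1$, the inverse of this matrix is $\Id+vv^\top$. The density of the row is thus proportional to $e^{-q/2}$, where
\[
q=t^2+\norm a^2+(t-\iprod{a,s})^2
=2\bigl(t-\tfrac12\iprod{a,s}\bigr)^2+\norm a^2+\tfrac12\iprod{a,s}^2\,.
\]
Hence $\bm z=\frac12\bm As+\bm e$, with $\bm e\sim N(0,\frac12\Id_n)$ independent of $\bm A$. For the $k$-sparse vector $x^*=s/\sqrt6$ we get
\[
\bm y=\bm Ax^*+\bm w\,,\qquad \bm y'=\bm Ax^*+\bm w'\,,
\]
where each of $\bm w=\sqrt{2/3}\,(\bm e+\bm g)$ and $\bm w'=\sqrt{2/3}\,(\bm e-\bm g)$ is distributed as $N(0,\Id_n)$ and is independent of $\bm A$. The rows of $\bm A$ are i.i.d.\ centered Gaussians, so $(\bm A,\bm y)$ is an instance of Model~\ref{model:slr}. By a union bound and Fact~\ref{fact:chi}, with probability at least $1-\eta-e^{-\Omega(n)}$ the learner succeeds and $\norm{\bm w'}\leq1.025\sqrt n$. In this event we output $\cP$, because
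\[
\norm{\bm y'-\bm A\est}\leq\norm{\bm w'}+\norm{\bm Ax^*-\bm A\est}
\leq(1.025+0.1)\sqrt n=\tfrac98\sqrt n\,.
\]

\emph{The null case.} Now $\bm A,\bm z,\bm g$ are independent with standard Gaussian entries. The vectors $\bm z+\bm g$ and $\bm z-\bm g$ are jointly Gaussian and uncorrelated, so $\bm y'\sim N(0,\frac43\Id_n)$ is independent of $(\bm A,\bm y)$. Condition on $(\bm A,\bm y)$ and on the learner's internal randomness. This fixes $\bm A\est$ and leaves the distribution of $\bm y'$ unchanged. Let $\Pi$ be the orthogonal projection onto an $(n-1)$-dimensional subspace orthogonal to $\bm A\est$. Then
\[
\norm{\bm y'-\bm A\est}^2\geq\norm{\Pi\bm y'}^2\sim\tfrac43\chi^2_{n-1}\,.
\]
As $\frac34(\frac98)^2<0.95$, we output $\cP$ with probability at most $\Pr(\chi^2_{n-1}\leq0.95n)$, which is $e^{-\Omega(n)}$ by Fact~\ref{fact:chi}.

Apart from the call to the learner, the test takes $O(nd)$ operations.
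\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Given such a learner, apply Theorem~\ref{thm:reduction} with $\eta=o(1)$ and $T=d^{k^{o(1)}}$. The test solves $\nspca_\theta$ with probability $1-o(1)$. Since $n=o(d)$ and $k\to\infty$, its running time $O(T+nd)$ is $d^{k^{o(1)}}$. This contradicts Assumption~\ref{ass:hard}.
\end{proof}

\section{Extension to every error below the noise level}\label{sec:sharp}

For ordinary least squares, $\bm A\est-\bm Ax^*$ is a projection of $\bm w$. Every constant prediction error above $1$ is therefore achievable in polynomial time with probability $1-o(1)$. By splitting the noise unevenly, we show that every constant below $1$ is hard.

\begin{theorem}
Fix $\rho\in(0,1)$. For a suitable $\theta=1-\Theta(1/k)$, Theorem~\ref{thm:reduction} holds with $\rho$ in place of $0.01$, where the implied constants depend on $\rho$. Consequently, Theorem~\ref{thm:main} also holds with $\rho$ in place of $0.01$.
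\end{theorem}

\begin{proof}
Put $\varepsilon=(1-\sqrt\rho)/4$, $c=(1+\varepsilon^2)^{-1/2}$, $\beta=\varepsilon^{-4}-1$, and $\theta=\frac{\beta(k+1)}{1+\beta(k+1)}$. Run the reduction with
\[
\bm y=c\,(\bm g+\bm z/\varepsilon)\,,\qquad \bm y'=c\,(\bm g-\varepsilon\bm z)\,,
\]
and output $\cP$ exactly when the residual $\bm r=\bm y-\bm A\est$ satisfies $\norm{\bm y'-\bm r}\leq(1-\varepsilon)\sqrt n$.

Under $\cP$, with $s$ and $v$ as before, the inverse covariance of a row is $\Id+\beta vv^\top$. Completing the square in $t^2+\beta(t-\iprod{a,s})^2$ gives $\bm z=(1-\varepsilon^4)\bm As+\varepsilon^2\bm\xi$, with $\bm\xi\sim N(0,\Id_n)$ independent of $\bm A$. So $(\bm A,\bm y)$ is an instance of Model~\ref{model:slr} with $x^*=c(1-\varepsilon^4)s/\varepsilon$ and $\bm w=c(\bm g+\varepsilon\bm\xi)$, and
\[
\bm y'-\bm r=\bm A(\est-x^*)-c\,\varepsilon(\bm z+\bm\xi)\,.
\]
The entries of $\bm z+\bm\xi$ are i.i.d.\ centered Gaussians of variance at most $4$. By Fact~\ref{fact:chi}, with probability at least $1-\eta-e^{-\Omega(n)}$ the learner succeeds and $\norm{\bm z+\bm\xi}\leq3\sqrt n$. Then $\norm{\bm y'-\bm r}\leq(\sqrt\rho+3\varepsilon)\sqrt n=(1-\varepsilon)\sqrt n$.

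Under $\cQ$, the vectors $\bm y$ and $\bm y'$ are again uncorrelated, so $\bm y'\sim N(0,\Id_n)$ is independent of $(\bm A,\bm y)$ and hence of $\bm r$. Projecting orthogonally to $\bm r$ bounds the probability of outputting $\cP$ by $\Pr(\chi^2_{n-1}\leq(1-\varepsilon)^2n)=e^{-\Omega(n)}$.
\end{proof}

\begin{thebibliography}{KKMR24}

\bibitem[BBH18]{BBH}
M.~Brennan, G.~Bresler, and W.~Huleihel, \emph{Reducibility and computational lower bounds for problems with planted sparse structure}, COLT 2018. arXiv:1806.07508.

\bibitem[BDT24]{BDT}
R.-D.~Buhai, J.~Ding, and S.~Tiegel, \emph{Computational-statistical gaps for improper learning in sparse linear regression}, COLT 2024, PMLR 247, 752--771. Statement numbers refer to arXiv:2402.14103.

\bibitem[BPP18]{BPP}
G.~Bresler, S.~M.~Park, and M.~Persu, \emph{Sparse PCA from sparse linear regression}, NeurIPS 2018. arXiv:1811.10106.

\bibitem[CMW13]{CMW}
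T.~T.~Cai, Z.~Ma, and Y.~Wu, \emph{Sparse PCA: Optimal rates and adaptive estimation}, Annals of Statistics 41 (2013). arXiv:1211.1309.

\bibitem[DHSS25]{DHSS}
J.~Ding, Y.~Hua, L.~Slot, and D.~Steurer, \emph{Low degree conjecture implies sharp computational thresholds in stochastic block model}, 2025. arXiv:2502.15024.

\bibitem[FKT15]{FKT}
D.~Foster, H.~Karloff, and J.~Thaler, \emph{Variable selection is hard}, COLT 2015. arXiv:1412.4832.

\bibitem[GVV24]{GVV}
A.~Gupte, N.~Vafa, and V.~Vaikuntanathan, \emph{Sparse linear regression and lattice problems}, TCC 2024. arXiv:2402.14645.

\bibitem[KKMR24]{KKMR}
J.~Kelner, F.~Koehler, R.~Meka, and D.~Rohatgi, \emph{Lasso with latents: Efficient estimation, covariate rescaling, and computational-statistical gaps}, COLT 2024. arXiv:2402.15409.

\bibitem[LDWR21]{LDWR}
J.~Leiner, B.~Duan, L.~Wasserman, and A.~Ramdas, \emph{Data fission: splitting a single data point}, 2021. arXiv:2112.11079.

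\bibitem[Li26]{Li}
Z.~Li, \emph{Algorithmic contiguity from low-degree heuristic II: Predicting detection-recovery gaps}, 2026. arXiv:2604.17410.

\bibitem[OLT21]{OLT}
N.~L.~Oliveira, J.~Lei, and R.~J.~Tibshirani, \emph{Unbiased risk estimation in the normal means problem via coupled bootstrap techniques}, 2021. arXiv:2111.09447.

\bibitem[Tia20]{Tian}
X.~Tian, \emph{Prediction error after model search}, Annals of Statistics 48 (2020).

\bibitem[Wai19]{Wai}
M.~J.~Wainwright, \emph{High-dimensional statistics: A non-asymptotic viewpoint}, Cambridge University Press, 2019.

\bibitem[ZWJ14]{ZWJ}
Y.~Zhang, M.~J.~Wainwright, and M.~I.~Jordan, \emph{Lower bounds on the performance of polynomial-time algorithms for sparse linear regression}, COLT 2014. arXiv:1402.1918.

\end{thebibliography}

\appendix

\section{Concentration bounds}

We use one standard tail bound. For Theorem~\ref{thm:main} alone, the weak law of large numbers would do in its place.

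\begin{fact}[{\cite[Example 2.11]{Wai}}]\label{fact:chi}
For every $m\geq1$ and $t\in(0,1)$,
\[
\Pr\bigl(\lvert\chi^2_m-m\rvert\geq tm\bigr)\leq2e^{-mt^2/8}\,.
\]
\end{fact}

\end{document}
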